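\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\one}{{\bf 1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf\Large On the Minimum Time for $K-P$ Problems in Arbitrary Dimension
and the Complexity of their Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a K-P problem one steers a right invariant system on a Lie group in minimum time, with a bounded control in the P part of a Cartan decomposition. The geodesics are explicit, and the difficulty is to find the optimal ones. For the seven classical families of Cartan decompositions of the special unitary, orthogonal and compact symplectic groups, we give a formula for the minimum time to every target. It is correct up to a constant factor which is independent of the target, the decomposition and the dimension. For the type {\bf AIII} on $SU(n)$, with blocks of sizes $q\le n-q$, a control which is optimal up to such a factor consists of at most thirteen explicit geodesic arcs. For this type we also prove two hardness results, with $n$ part of the input. For each fixed $q\geq 2$, it is coNP-hard to decide whether a geodesic, given by rational data in binary, is optimal. If $q$ is a fixed fraction of $n$, it is NP-hard to approximate the minimum time within a factor $1+c_0$, for an absolute constant $c_0>0$. As an example, we find the order of the diameter of $SU(n)$ and of the time needed to reach the generator $e^{2\pi i/n}\one$ of its center.
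\end{abstract}

\section*{List of Symbols}
\noindent $G$ -- compact classical group of $n\times n$ matrices, with identity $\one$\\
$\cK\oplus\cP$ -- Cartan decomposition of the Lie algebra of $G$; $K:=e^{\cK}$\\
$q\le p$ -- sizes of the diagonal blocks of $K$ for the types {\bf AIII}, {\bf BDI}, {\bf CII}\\
$\langle A,B\rangle:=\mathrm{Re}\tr(A^\dagger B)$ -- inner product of matrices, with norm $|\cdot|$\\
$\|\cdot\|_1$, $\|\cdot\|_\infty$ -- trace norm and operator norm\\
$\|u\|$ -- $L^2$ norm of a control on $[0,1]$\\
$T(X)$ -- minimum time, i.e., sub-Riemannian distance, from $\one$ to $X$\\
$\theta_j(k)$ -- angles of the eigenvalues of $k$, ordered by nonincreasing modulus\\
$C,c$ -- positive constants which may change from line to line; they are absolute, except in section \ref{CL}\\
$a\asymp b$ -- $cb\le a\le Cb$

\section{Introduction}

The K-P problems of V.~Jurdjevi\'c \cite{Jurd} are sub-Riemannian problems on a semisimple Lie group $G$ whose geodesics are products of two matrix exponentials. They describe the time optimal control of quantum systems in which each level of one set is coupled to each level of another \cite{BCG}, \cite{ADS}. To solve such a problem one needs the minimum time to each target, or the {\it cut locus}, where the geodesics cease to be optimal. These are known for $SU(2)$ and $SO(3)$ \cite{BR}, \cite{AD}, and block diagonal targets in $SU(3)$ are treated in \cite{ADS}. D'Alessandro and Sheller \cite{DS} proposed a way to reach higher dimensions. They reduced the problem of type {\bf AIII} on $SU(n)$, for all block sizes $q\le n-q$, to a Riemannian problem on an orbit space, and gave a curvature criterion for the cut locus to lie in the singular part. This leaves the question of how much of the optimal synthesis can be obtained for general $n$ and $q$.

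The results available in arbitrary dimension mostly concern special targets. The work on the isoholonomic problem \cite{Mont}, \cite{Son} prescribes one diagonal block of a block diagonal target. Bauer, Han and Yang \cite{BHY1}, \cite{BHY2} study a fixed group near the identity. They compare the distance with that of the nilpotent approximation, express the latter along $K$ as a finite dimensional minimum, and evaluate it for some block structures, including $q=1$. The ball-box theorem \cite{ABB} covers all targets, but with constants which depend on the group, so that it does not tell how the time scales with the number of levels.

In this paper we first determine the minimum time {\it for every target, up to an absolute constant factor}, for all seven classical families (Theorem \ref{formula}). For the type {\bf AIII}, write the target as $X=ke^P$, with $k$ block diagonal and $P$ block anti-diagonal of minimal norm. Let $e^{i\theta_j}$ be the eigenvalues of $k$, with $\pi\ge|\theta_1|\ge\dots\ge|\theta_n|$. Then
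\begin{equation}\label{intro}
T(X)^2\ \asymp\ |P|^2+\sum_{j=1}^n\Big\lceil\frac jq\Big\rceil|\theta_j|
+\sum_{j=1}^n\min\Big\{1,\frac{|\theta_j+\dots+\theta_n|}{j}\Big\}.
\end{equation}
The proof produces a control which reaches $X$ exactly in a time of this order.

We then show that, unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm gives the exact synthesis for the type {\bf AIII}. For each fixed $q\ge2$, with $n$ variable and rational data in binary, it is coNP-hard to decide whether a geodesic is optimal (Theorem \ref{cut}). When $q$ is a fixed fraction of $n$, it is NP-hard even to approximate $T(X)$ within a certain constant factor (Theorem \ref{apx}). Some constant factor in (\ref{intro}) is therefore unavoidable for a formula which can be evaluated in polynomial time. We do not optimize the constants, and we make no hardness claim for $q=1$ or for the other types.

Several ingredients have a history. The weights $j$ occur in Brockett's nilpotent problem \cite{Brockett}, and weights $\lceil j/q\rceil$ occur in \cite{BHY2}, for the nilpotent approximation of a different block structure. The last sum in (\ref{intro}) is a multiplicative analogue of the Ces\`aro means in Kalton's description of sums of commutators of Hilbert-Schmidt operators \cite{Kalton}. Our use of low rank truncations and dyadic averages follows ideas from that subject (see also \cite{DFWW}). NP-hardness is known for the optimization of polynomials over Grassmann and Stiefel manifolds \cite{LLY}. There the objective function is part of the input, whereas here the geometry is fixed by $n$ and $q$, and only the target or the geodesic varies.

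The plan of the paper is the following. Section \ref{Back} describes the problems and reduces the estimate to targets in $K$. Section \ref{Est} proves the formula. In section \ref{Near} we expand the {\bf AIII} problem near the identity. This expansion is used in section \ref{CL} for the cut locus and in section \ref{Apx} for the hardness of approximation. Section \ref{Ex} applies the formula to the center and the diameter of $SU(n)$.

\section{$K-P$ problems and their minimum time}\label{Back}

\subsection{$K-P$ problems on the classical groups}

Let $G\subseteq U(n)$ be $SU(n)$, $SO(n)$ or $Sp(n/2)$. Let $\cK\oplus\cP$ be a Cartan decomposition of its Lie algebra of type {\bf AI}, {\bf AII}, {\bf AIII}, {\bf BDI}, {\bf CI}, {\bf CII} or {\bf DIII}, in the standard matrix form \cite{Helg}. We exclude the degenerate cases {\bf AII} and {\bf BDI} with $n=2$ and {\bf DIII} with $n\le4$, so that $G$ is semisimple and $[\cP,\cP]=\cK$. There is an automorphism of $G$ which fixes $K=e^{\cK}$ and sends $e^P$ to $e^{-P}$ for $P\in\cP$. For the types {\bf AIII}, {\bf BDI} and {\bf CII}, the matrices in $\cK$ are block diagonal and those in $\cP$ are block anti-diagonal. We denote the sizes of the blocks, as complex matrices, by $q\le p=n-q$.

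The control system is
\begin{equation}\label{sys}
\dot X=U(t)X,\qquad X(0)=\one,\qquad U(t)\in\cP,
\end{equation}
and $T(X)$ is the minimum time to reach $X$ with $|U|\le1$. Equivalently, $T(X)$ is the minimum of $\|U\|$ over the controls which reach $X$ at time $1$. We have
\[
T(XY)\le T(X)+T(Y),\qquad T(X^{-1})=T(X)=T(kXk^{-1})\quad(k\in K).
\]
Controls which act on disjoint sets of coordinates can be applied simultaneously, and then their squared norms add.

Since one bracket suffices to generate the Lie algebra, every minimizer is a normal extremal (\cite{ABB}, Chapter 12). Hence it has the form \cite{Jurd}, \cite{BCG}
\begin{equation}\label{geo}
X(t)=e^{At}e^{(P-A)t},\qquad U(t)=e^{At}Pe^{-At},\qquad A\in\cK,\ P\in\cP.
\end{equation}
We call all the curves (\ref{geo}) {\it geodesics}, and we call right translates of their segments {\it geodesic arcs}. Adding a scalar matrix to $A$ does not change the curve. The {\it cut time} $t_{\rm cut}$ is the supremum of the times $t$ with $T(X(t))=t|P|$.

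\subsection{Reduction to targets in $K$}

\begin{lemma}\label{polar}
Every $X\in G$ can be written as $X=ke^P$ with $k\in K$, $P\in\cP$. If $|P|$ is minimal, then $|P|\le T(X)$ and
$\frac13(|P|+T(k))\le T(X)\le|P|+T(k)$.
\end{lemma}

\begin{proof}
The geodesics from the base point of the symmetric space $K\backslash G$ are the curves $Ke^{tP}$. So the decomposition exists, and the minimal $|P|$ is the distance from the base point to $KX$. The projection from $G$ does not increase lengths, whence $|P|\le T(X)$. The rest follows from $|T(X)-T(k)|\le T(e^P)\le|P|$.
\end{proof}

The {\it angles} of a unitary matrix $k$ are the arguments $\theta_j=\theta_j(k)\in(-\pi,\pi]$ of its eigenvalues, ordered by nonincreasing modulus, with the positive ones first in case of a tie. Put $\tau_j(k):=\theta_j+\dots+\theta_n$ and
\[
\Sigma(k):=\sum_j|\theta_j|,\qquad
\Sigma_q(k):=\sum_j\Big\lceil\frac jq\Big\rceil|\theta_j|,\qquad
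\Psi(k):=\sum_j\min\Big\{1,\frac{|\tau_j(k)|}j\Big\}.
\]
Since $|e^{i\theta}-1|\le|\theta|\le\frac\pi2|e^{i\theta}-1|$, we have $\Sigma(k)\asymp\|k-\one\|_1$. The latter quantity is subadditive under products.

\section{A formula for the minimum time}\label{Est}

\subsection{Lower bounds}

\begin{lemma}\label{ranklem}
If the angles of $Y,Y'\in U(n)$ lie in $[-\eta,\eta]$ with $\eta<\pi$, then $|\tau_1(Y)-\tau_1(Y')|\le2\eta\rank(Y-Y')$.
\end{lemma}

\begin{proof}
The Hermitian matrix $2i(\one+Y)^{-1}-i\one$ has eigenvalues $\tan(\theta_j/2)$. It differs from the corresponding matrix for $Y'$ by a matrix of rank $r=\rank(Y-Y')$. By the min-max principle, the numbers of angles of $Y$ and of $Y'$ which exceed a given $s$ differ by at most $r$. Integrate over $s\in[-\eta,\eta]$.
\end{proof}

\begin{lemma}\label{prod}
(a) For unitary $k',k''$,
\[
\Psi(k'k'')\le\Psi(k')+\Psi(k'')+C\big(\Sigma(k')+\Sigma(k'')\big).
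\]
(b) If $k=e^{P_1}e^{P_2}e^{P_3}\in K$ with $P_i\in\cP$, then $\Sigma(k)+\Psi(k)\le C\sum_i|P_i|^2$.
\end{lemma}

\begin{proof}
Let $k_{[j]}$ be obtained from $k$ by replacing the angles $\theta_1,\dots,\theta_{j-1}$ by $0$. Then $\rank(k-k_{[j]})<j$ and $\tau_1(k_{[j]})=\tau_j(k)$.

(a) Let $k=k'k''$ and $\eta_j=|\theta_j(k)|+|\theta_j(k')|+|\theta_j(k'')|$. Suppose $\eta_j<1$. For $0\le t\le1$, the angles of $(k'_{[j]})^t(k''_{[j]})^t$ are at most $\pi\eta_j/2$ in modulus. Their sum is therefore continuous in $t$, and by taking determinants it equals $t(\tau_j(k')+\tau_j(k''))$. Since $\rank(k_{[j]}-k'_{[j]}k''_{[j]})\le3j$, Lemma \ref{ranklem} gives
\[
|\tau_j(k)|\le|\tau_j(k')|+|\tau_j(k'')|+3\pi j\eta_j.
\]
Hence the $j$-th term of $\Psi(k)$ exceeds the sum of those of $\Psi(k')$ and $\Psi(k'')$ by at most $3\pi\eta_j$. This is trivially true when $\eta_j\ge1$. Now sum over $j$.

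(b) Applying the automorphism of section \ref{Back} to one factor $k$, we get
\begin{equation}\label{square}
k^2=e^{P_1}e^{P_2}e^{P_3}e^{-P_1}e^{-P_2}e^{-P_3}.
\end{equation}
Three exchanges of adjacent factors turn the right side into $\one$, and $[e^{P},e^{Q}]=[e^P-\one,e^Q-\one]$. Therefore $\|k^2-\one\|_1\le2\sum|P_i|^2$. Also $|k-\one|\le\sum|P_i|$. The identity $2(k-\one)=(k^2-\one)-(k-\one)^2$ gives the bound for $\Sigma(k)$.

Let $s_j(P_i)$ be the $j$-th largest singular value of $P_i$, and $\sigma_j=\sum_is_j(P_i)^2$. In (\ref{square}), replace by $0$ the eigenvalues of each $P_i$ of modulus greater than $s_j(P_i)$, and call the resulting product $Y$. Then $\det Y=1$, and the same exchanges give $\|Y-\one\|_\infty\le2\sigma_j$. Suppose $\eta_j:=\pi\sigma_j+2|\theta_j(k)|<1$. Scaling the exponents down to zero, as in (a), we find $\tau_1(Y)=0$. Since $\rank(Y-k_{[j]}^2)\le7j$, Lemma \ref{ranklem} gives $|\tau_j(k)|\le7j\eta_j$. Thus the $j$-th term of $\Psi(k)$ is at most $7\eta_j$ in all cases, and we sum over $j$.
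\end{proof}

\begin{lemma}\label{low1}
For $k\in K$, $\Sigma(k)+\Psi(k)\le CT(k)^2$.
\end{lemma}

\begin{proof}
Let $\mathcal R(L)$ be the set of $k\in K$ such that $T(ke^P)\le L$ for some $P\in\cP$ with $|P|\le L$. Let $\omega_1(L)$ and $\omega_2(L)$ be the suprema of $\|k-\one\|_1$ and of $\Psi(k)$ over $\mathcal R(L)$.

For a fixed group, $\omega_i(L)=O(L^2)$ as $L\to0$. In fact, if $U$ is an optimal control for $ke^P$, then $\log k=\int U-P+O(L^2)$, and $\log k\in\cK$ is orthogonal to $\int U-P\in\cP$.

To obtain an absolute constant, cut the optimal trajectory in half. This gives $ke^P=X_1X_2$ with $T(X_i)\le L/2$. By Lemma \ref{polar}, $X_i=k_ie^{P_i}$ with $|P_i|\le L/2$, so that $k_i\in\mathcal R(L/2)$. Then
\[
k=k_1k_2k_3,\qquad k_3=e^{k_2^{-1}P_1k_2}e^{P_2}e^{-P}\in K.
\]
Lemma \ref{prod}(b) gives $\omega_1(L)\le2\omega_1(L/2)+CL^2$. Iterating, and using $2^j\omega_1(2^{-j}L)\to0$, we get $\omega_1(L)\le2CL^2$. With this bound, Lemma \ref{prod} gives the same recursion, and the same conclusion, for $\omega_2$. Finally, $k\in\mathcal R(T(k))$.
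\end{proof}

\begin{lemma}\label{low2}
For the types {\bf AIII}, {\bf BDI}, {\bf CII} and $k\in K$, $\Sigma_q(k)\le CT(k)^2$.
\end{lemma}

\begin{proof}
A control for {\bf BDI} or {\bf CII} is also a control for {\bf AIII}, so we consider the latter. Let $k=e^Ae^{P-A}$ with $|P|=T(k)$. The matrix $z=e^{P-A}$ is block diagonal and commutes with $P-A$, hence with $P$ and $A$ separately (cf.\ Proposition 2.3 of \cite{ADS}). So the Hermitian matrix
\[
H:=(P-A-\log z)/2\pi i
\]
has integer eigenvalues, and its block diagonal part $D$ satisfies $k=e^{-2\pi iD}$.

After a conjugation by $K$, the $q\times q$ block of $H$ is $\diag(b_1,\dots,b_q)$. Let $v_1,\dots,v_q$ be the columns of its lower left block. Let $H_a$ be the principal submatrix of $H$ on the first $a$ and the last $p$ coordinates. Write $N_B(s)$ for the number of eigenvalues of $B$ greater than $s$, and put
\[
\xi_a:=N_{H_a}-N_{H_{a-1}\oplus\, b_a}.
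\]
By Cauchy's interlacing theorem, $\xi_a(s)\in\{0,1\}$ for $s\ge b_a$ and $\xi_a(s)\in\{0,-1\}$ for $s<b_a$. Therefore
\begin{equation}\label{shift}
\int|s-b_a||\xi_a(s)|\,ds=\tfrac12\big(\tr(H_a-b_a\one)^2-\tr(H_{a-1}-b_a\one)^2\big)=|v_a|^2.
\end{equation}
Now $\xi:=\sum_a\xi_a=N_H-N_D$, and $N_H$ jumps only at integers. For almost every $\sigma\in(0,\frac12)$ this gives
\[
\sum_{m\in\mathbb Z}\big(\xi(m+1-\sigma)-\xi(m+\sigma)\big)=\#\{j:|\theta_j(k)|>2\pi\sigma\}=:\nu(\sigma).
\]
So $|\xi_a(s)|=1$ for at least $\nu(\sigma)$ pairs $(a,s)$ with $s\in\mathbb Z\pm\sigma$. For each integer $R\geq 0$, at most $4qR$ such pairs have $|s-b_a|<R$. The sum of $|s-b_a|$ over these pairs is thus at least $\sum_{j\le\nu(\sigma)}\lfloor(j-1)/4q\rfloor$. Integrating over $\sigma$ and using (\ref{shift}), we obtain
\[
T(k)^2=8\pi^2\sum_a|v_a|^2\ge4\pi\sum_j\Big\lfloor\frac{j-1}{4q}\Big\rfloor|\theta_j|.
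\]
Since $\lceil j/q\rceil\le4\lfloor(j-1)/4q\rfloor+4$, Lemma \ref{low1} completes the proof.
\end{proof}

\subsection{Construction of the controls}

The next two lemmas concern the type {\bf AIII}. We call the first $q$ coordinates {\it hubs} and the other $p$ coordinates {\it leaves}.

\begin{lemma}\label{star}
Choose one hub, $r$ leaves, and numbers $\phi_1,\dots,\phi_r$, all in $(0,\pi]$ or all in $[-\pi,0)$. The diagonal matrix with $e^{i\phi_m}$ at the $m$-th leaf, $e^{-i\sum\phi_m}$ at the hub and $1$ elsewhere is reached by a geodesic which acts only on these coordinates and has squared length at most $4\pi\sum_mm|\phi_m|$.
\end{lemma}

\begin{proof}
By complex conjugation we may assume $\phi_m>0$. The numbers $a_m=m-\phi_m/2\pi$ strictly interlace $0,1,\dots,r$. By the converse of the interlacing theorem (\cite{HJ}, section 4.3), there is a Hermitian matrix $H$ with eigenvalues $0,\dots,r$ whose block on the leaves is $\diag(a_m)$. Its entries $v_m$ between the hub and the leaves have arbitrary phases and satisfy
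\begin{equation}\label{arrow}
|v_m|^2=-\det(a_m\one-H)\Big/\prod_{l\ne m}(a_m-a_l).
\end{equation}
Let $D$ be the diagonal of $H$, $A=-2\pi iD$ and $P=2\pi i(H-D)$. Then $e^Ae^{P-A}=e^A$ is the required matrix, and
\[
|P|^2=4\pi^2(\tr H^2-\tr D^2)\le4\pi^2\sum_m(m^2-a_m^2)\le4\pi\sum_mm\phi_m.\qedhere
\]
\end{proof}

\begin{lemma}\label{tree}
A diagonal $k\in SU(n)$ which equals $1$ on the leaves is reached by at most ten geodesic arcs, whose total length $L$ satisfies $L^2\le C(\Sigma(k)+\Psi(k))$.
\end{lemma}

\begin{proof}
A {\it transfer} of size $\phi$ is a diagonal matrix with $e^{i\phi}$ and $e^{-i\phi}$ at two hubs and $1$ elsewhere. With a leaf as a relay, it is a product of two matrices of Lemma \ref{star} with $r=1$. Transfers between disjoint pairs of hubs can use different leaves and run simultaneously. Suppose that the edges of a graph on the hubs split into $\nu\le3$ matchings. Then a product of transfers of sizes $\phi_e$ along its edges takes $2\nu$ arcs, and the square of their total length, which we call the cost, is at most $C\sum_e\min\{1,|\phi_e|\}$.

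Number the hubs so that the $j$-th carries the angle $\theta_j$. Let $2^{J+1}-1\le q<2^{J+2}-1$. Put $I_l=\{2^l,\dots,2^{l+1}-1\}$ for $0\le l<J$ and $I_J=\{2^J,\dots,q\}$, so that $\#I_l\le3\cdot2^l$. Define $\theta'_j$ by spreading $\sum_{j\in I_l}\theta_j$ evenly over the first $2^l$ elements of $I_l$, with $\theta_j'=0$ on the others.

On $I_l$, the numbers $\theta_j-\theta'_j$ have sum zero and modulus at most $4|\theta_{2^l}|$. Arrange them so that all the partial sums obey the same bound, by always choosing the next term with sign opposite to the current sum. Transfers along the resulting paths, with the partial sums as sizes, produce $\diag(e^{i(\theta_j-\theta_j')})$. This takes four arcs and costs at most $C\sum_l2^l|\theta_{2^l}|\le C\Sigma(k)$.

Next consider the binary tree on $1,\dots,2^{J+1}-1$ in which $j$ has parent $\lfloor j/2\rfloor$. The sum of $\theta'$ over the subtree of a vertex of depth $l$ is $2^{-l}\tau_{2^l}(k)$. Transfer this amount to each vertex from its parent. Since $\sum\theta'_j\in2\pi\mathbb Z$, the product is $\diag(e^{i\theta'_j})$. This takes six arcs and costs at most $C\sum_{l=1}^J2^l\min\{1,2^{-l}|\tau_{2^l}|\}$. For $2^{l-1}<j\le2^l$ we have $2^{-l}|\tau_{2^l}|\le|\tau_j|/j+|\theta_j|$. Summing over these $j$, we bound the cost by $C(\Psi(k)+\Sigma(k))$.
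\end{proof}

The lower bounds and the constructions match.

\begin{theorem}\label{formula}
Consider any of the K-P problems of section \ref{Back}. Let $X=ke^P\in G$, with $k\in K$ and $P\in\cP$ of minimal norm. Then, with absolute constants,
\[
T(X)^2\asymp|P|^2+
\begin{cases}
\Sigma(k)&\text{for the types {\bf AI}, {\bf AII}, {\bf CI}, {\bf DIII}},\\
\Sigma_q(k)&\text{for the types {\bf BDI}, {\bf CII}},\\
\Sigma_q(k)+\Psi(k)&\text{for the type {\bf AIII}}.
\end{cases}
\]
For the type {\bf AIII}, $X$ is reached in time at most $CT(X)$ by a concatenation of at most thirteen geodesic arcs.
\end{theorem}

\begin{proof}
By Lemmas \ref{polar}, \ref{low1} and \ref{low2}, only the upper bound for $T(k)$ remains. By conjugation, we may assume that $k$ lies in the standard maximal torus of $K$.

{\it Type} {\bf AIII}. List the leaves with positive angles in decreasing order of angle. Assign the $j$-th of them to the hub $j$ modulo $q$, in position $m=\lceil j/q\rceil$, and apply Lemma \ref{star} to all the hubs simultaneously. Then do the same for the negative angles. With two arcs we reach a diagonal matrix $k'$ which agrees with $k$ on the leaves, and the square of their total length is at most $C\Sigma_q(k)$. By Lemmas \ref{low1} and \ref{prod}(a), $k''=kk'^{-1}$ satisfies
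\[
\Sigma(k'')+\Psi(k'')\le C(\Sigma_q(k)+\Psi(k)).
\]
Lemma \ref{tree} applies to $k''$. One more arc accounts for $e^P$.

{\it Types} {\bf AI}, {\bf AII}, {\bf CI}, {\bf DIII}. For each fixed K-P problem, the ball-box theorem and compactness bound $T(k)^2$ by a multiple of $\Sigma(k)$. The torus of $K$ lies in a block diagonal product of problems of the same type taken from a finite list: $SU(2)$ for {\bf AI}; $SU(4)$, $SU(6)$ for {\bf AII}; $Sp(1)$ for {\bf CI}; $SO(6)$, $SO(8)$, $SO(10)$ for {\bf DIII}. Solving these simultaneously gives $T(k)^2\le C\Sigma(k)$.

{\it Types} {\bf BDI}, {\bf CII}. We first produce the large block of $k$ as in the {\bf AIII} case, with squared length at most $C\Sigma_q(k)$. For {\bf CII} this is done inside $SU(n/2)\subseteq Sp(n/2)$. For {\bf BDI} we need a real form of Lemma \ref{star}, with one hub $e_0$ and $r$ rotation planes. Choose in each complexified plane an orthonormal eigenbasis $f_m,\bar f_m$ of $k$, such that $f_m$ has angle $\phi_m\in(0,\pi]$. Take $H$ with eigenvalues $-r,\dots,r$ and with diagonal entries $a_m,-a_m$ at $f_m,\bar f_m$. Its entry at the hub is zero, and by (\ref{arrow}) and symmetry we can take $He_0=i\sum|v_m|(f_m+\bar f_m)$. Then $iH$ is real, and the proof of Lemma \ref{star} gives the squared length at most $8\pi\sum m\phi_m$.

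The remaining factor $k''$ lies in the torus of the small block, and $\Sigma(k'')\le C\Sigma_q(k)$. This torus is contained in a block diagonal product of problems on $SO(3)$, respectively on $Sp(2)$. So $T(k'')^2\le C\Sigma(k'')$ as before.
\end{proof}

\begin{corollary}\label{holder}
For the type {\bf AIII}, if $|X-X'|\le1/n$ then $|T(X)-T(X')|\le Cn|X-X'|^{1/2}$.
\end{corollary}

\begin{proof}
Let $\eta=|X-X'|$ and $X'X^{-1}=ke^P$, with $|P|$ minimal. The principal logarithm of $X'X^{-1}$ has norm at most $\pi\eta/2$, and is therefore traceless. So $|P|\le\pi\eta/2$ and $|k-\one|\le3\eta$. Since $\Sigma_q+\Psi\le2n\Sigma$, Theorem \ref{formula} gives $T(X'X^{-1})^2\le Cn^2\eta$.
\end{proof}

\begin{remark}\label{algo}
For the type {\bf AIII}, $|P|$ is minimal when $\|P\|_\infty\le\pi/2$. Thus the formula and the control are obtained from a cosine-sine decomposition of $X$ and a diagonalization of $k$. By Corollary \ref{holder} and the bound $T(X)\ge|X-\one|$, polynomially many digits of backward accuracy suffice for a rational $X$. Hence $T(X)$ can be approximated within an absolute constant factor in polynomial time.
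\end{remark}

\section{$K-P$ problems of the type {\bf AIII} near the identity}\label{Near}

In the rest of the paper the type is {\bf AIII}. For a $p\times q$ matrix $u$, let
\[
\hat u=\begin{pmatrix}0&-u^\dagger\\u&0\end{pmatrix}\in\cP.
\]
For a $p\times q$ matrix function $u(t)=\sum_{m\in\mathbb Z}u_me^{2\pi imt}$ in $L^2[0,1]$, define
\begin{equation}\label{area}
\begin{split}
y_p(u)&:=\sum_{m\ne0}\tfrac1m\big((u_m-u_0)(u_m-u_0)^\dagger-u_0u_0^\dagger\big),\\
y_q(u)&:=\sum_{m\ne0}\tfrac1m\big((u_m-u_0)^\dagger(u_m-u_0)-u_0^\dagger u_0\big).
\end{split}
\end{equation}
These Hermitian matrices have the same trace. Put $y(u):=\frac i{2\pi}\diag(y_q(u),-y_p(u))\in\cK$. Term by term integration gives
\begin{equation}\label{double}
\iint_{0<s<t<1}\hat u(t)\hat u(s)\,ds\,dt=\tfrac12\hat u_0^2+y(u).
\end{equation}
In particular, the bilinear form of the quadratic map $y$ is bounded by $C\|u\|\|v\|$ in trace norm.

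Let $X_\delta(u)$ be the point reached at time $1$ with the control $\delta\hat u$. The length of this trajectory is $\sqrt2\delta\|u\|$. The Dyson series of (\ref{sys}) gives
\begin{equation}\label{dyson}
X_\delta(u)=\one+\delta\hat u_0+\delta^2\big(\tfrac12\hat u_0^2+y(u)\big)+\mathcal E(u),
\end{equation}
where $\mathcal E(0)=0$ and $|\mathcal E(u)-\mathcal E(u')|\le C\delta^3R^2\|u-u'\|$ for $\|u\|,\|u'\|\le R\le1/\delta$. Up to this remainder, $\delta\hat u_0$ is the block anti-diagonal part of $X_\delta(u)$, and $\delta^2y(u)$ is its skew-Hermitian block diagonal part.

\begin{lemma}\label{second}
Let $u(t)=e^{2\pi iat}u(0)e^{-2\pi ibt}$, with $a,b$ Hermitian. Suppose $X_\delta(u+v)=X_\delta(u)$, and $|a|,|b|,\|u\|,\|v\|\le R$, where $1\le R\le1/\delta$. Put
\[
Q(v):=\|v\|^2-\tr(a\,y_p(v))+\tr(b\,y_q(v)).
\]
Then $\big|\,\|u+v\|^2-\|u\|^2-Q(v)\big|\le C\delta R^2\|v\|^2$.
\end{lemma}

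\begin{proof}
The trajectory $X(t)$ of $\delta\hat u$ is the geodesic (\ref{geo}) with $A=2\pi i\diag(b,a)$ and $P=\delta\hat u(0)$. It satisfies $X(P-A)X^{-1}=\delta\hat u-A$. So $\delta\langle\hat u,\hat v\rangle=\langle P-A,V\rangle$, where $V=X^{-1}\hat vX$ and $\|V-\hat v\|\le C\delta R\|v\|$. If $X'$ is the second trajectory, then $X^{-1}X'$ solves $\dot\Xi=\delta V\Xi$ and returns to $\one$. Its Dyson series gives
\[
\int V=-\delta\iint_{s<t}V(t)V(s)+O(\delta^2\|v\|^3).
\]
Hence, by (\ref{double}),
\[
2\int\langle u,v\rangle=\int\langle\hat u,\hat v\rangle=\langle A,y(v)\rangle+O(\delta R^2\|v\|^2),
\]
and $\langle A,y(v)\rangle=\tr(b\,y_q(v))-\tr(a\,y_p(v))$.
\end{proof}

The next lemma is a special case, with an explicit constant, of a perturbation estimate in \cite{LNNR}.

\begin{lemma}\label{correct}
Given $u$ and a traceless Hermitian $q\times q$ matrix $B$, there is $u'$ with $u'_0=u_0$, $y_p(u')=y_p(u)$, $y_q(u')=y_q(u)+B$ and $\|u'\|^2\le\|u\|^2+(2pq+1)\|B\|_1$.
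\end{lemma}

\begin{proof}
Fix a sign. By counting dimensions, there are scalars $\gamma_m$, for $1\le\pm m\le2pq+1$, with
\[
\sum\bar\gamma_mu_m=0,\qquad\sum\bar\gamma_m(u_m-u_0)/m=0,\qquad\sum|\gamma_m|^2/m=\pm1.
\]
For any $p\times q$ matrix $\zeta$, adding $\gamma_m\zeta$ to $u_m$ changes $(y_p,y_q)$ by $\pm(\zeta\zeta^\dagger,\zeta^\dagger\zeta)$, and increases $\|u\|^2$ by at most $(2pq+1)|\zeta|^2$. Let $B=\sum\lambda_j\phi_j\phi_j^\dagger$ be a spectral decomposition, and fix a unit vector $\psi\in\mathbb C^p$. Perform this operation successively with $\zeta=|\lambda_j|^{1/2}\psi\phi_j^\dagger$ and the sign of $\lambda_j$. The changes in $y_p$ cancel, because $\sum\lambda_j=0$.
\end{proof}

In the statements on complexity, $n$ is part of the input, and a matrix is called {\it rational} if its entries are in $\mathbb Q(i)$, written in binary. A matrix of $SU(n)$ near $\one$ can be approximated by a rational matrix of $SU(n)$, to any number of digits, in polynomial time. To do so, round its Cayley transform, transform back, and divide one column by the determinant.

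\section{The geodesics and the cut locus for $q\ge2$}\label{CL}

Fix $q\ge2$. Given nonzero integers $\ell_1,\dots,\ell_M$, it is NP-complete to decide whether a nonempty subfamily has sum zero. This is the SUBSET SUM problem \cite{GJ}, with the negative of the target appended to the list. We shall construct a geodesic which is optimal exactly when there is no such subfamily. The idea is to start from a point of the nilpotent approximation which has many minimizers, and to perturb it so that the best of them correspond to the subfamilies with sum zero.

Let $p=Mq$ and $N=2+\sum|\ell_m|$. {\it In this section $C$, $1/c$ and the constants in $O(\cdot)$ are bounded by powers of $N$, with exponents depending only on $q$.} They do not depend on the parameters $\eps$ and $\delta$ introduced below.

\subsection{A function on $U(q)$ with two zeros}

In $\mathbb C^q$, let $d=(e_1+ie_2)/\sqrt2$ and $e'=(e_1+e_2)/\sqrt2$. Let $\Pi$ be the projection on the last $q-2$ coordinates. Define the projections
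\[
D_+=dd^\dagger,\qquad D_-=\bar D_+,\qquad E_1=e_1e_1^\dagger+\Pi,\qquad E_2=e'e'^\dagger+\Pi,
\]
and, for $g\in U(q)$,
\[
f_\pm(g):=|D_\pm(g-\one)E_1|^2+|(\one-D_\pm)(g-\one)E_2|^2.
\]

\begin{lemma}\label{zeros}
The function $f_\pm$ has exactly two zeros, $\one$ and a matrix $R_\pm$ with $R_\pm^\dagger D_\pm R_\pm=D_\mp$. Moreover $f_\pm(g)\ge c\,\mathrm{dist}(g,\{\one,R_\pm\})^2$.
\end{lemma}

\begin{proof}
By complex conjugation it is enough to treat $f_+$. At a zero, $g\Pi=\Pi$, so $g\in U(2)$. The condition $e_1^\dagger g^\dagger d=1/\sqrt2$ defines a regular level set in $U(2)$, namely the torus
\[
g^\dagger d=(e_1+ze_2)/\sqrt2,\qquad g^\dagger\bar d=\omega(e_1-ze_2)/\sqrt2,\qquad|z|=|\omega|=1.
\]
The remaining condition is $\omega(1-z)=1-i$. It forces $z=\pm i$ and determines $\omega$. The value $z=i$ gives $\one$, and $z=-i$ gives $g^\dagger d=\bar d$. At both points $(z,\omega)\mapsto\omega(1-z)$ is a local diffeomorphism. So $f_+$ is the squared norm of a map on $U(q)$ whose differential is injective at both zeros. The inequality follows by compactness.
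\end{proof}

Write $D_m,f_m,R_m$ for the objects with the sign of $\ell_m$. Put
\[
\kappa_m=N(M+1-m),\qquad Y_m=\kappa_m\one+|\ell_m|D_m,\qquad Y=\diag(Y_1,\dots,Y_M).
\]
For $g=\diag(g_1,\dots,g_M)\in U(q)^M$, let
\[
f(g)=\sum_m|\ell_m|f_m(g_m),\qquad\mu(g)=\sum_m(g_m^\dagger Y_mg_m-Y_m).
\]
A zero $h$ of $f$ is determined by the set $I=\{m:h_m=R_m\}$, and
\begin{equation}\label{subset}
\mu(h)=\Big(\sum_{m\in I}\ell_m\Big)(D_--D_+).
\end{equation}
We claim that there is a fixed negative power $s$ of $N$ such that, {\it if no nonempty subfamily has sum zero}, then
\begin{equation}\label{growth}
2s|g-\one|^2\le f(g)+|\mu(g)|^2\qquad\text{for all }g\in U(q)^M.
\end{equation}
In fact, the zero $h$ nearest to $g$ satisfies $|g-h|^2\le Cf(g)$. If $h=\one$ this suffices. Otherwise $1\le|\mu(h)|\le|\mu(g)|+Cf(g)^{1/2}$, while $|g-\one|\le C$. We use this value of $s$ for all instances.

\subsection{A family of loops}

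Let $\Lambda_m=(mY_m)^{1/2}$. We divide $p\times q$ matrices into $M$ blocks of size $q\times q$. Let $w^g(t)$ be the control whose $m$-th block is $\Lambda_mg_me^{2\pi imt}$. Then
\[
y_p(w^g)=Y,\qquad y_q(w^g)=y_q(w^\one)+\mu(g).
\]
Put $a_0=\diag(\one_q,2\cdot\one_q,\dots,M\one_q)$ and $Q_0(v)=\|v\|^2-\tr(a_0y_p(v))$. On controls with mean zero, $Q_0(v)=\sum_m\langle v_m,(\one-a_0/m)v_m\rangle$, and every $w^g$ lies in the kernel of this form.

\begin{lemma}\label{fan}
If $w$ has mean zero, $y_p(w)=Y$ and $\|w\|\le C$, then $\|w-w^g\|^2\le CQ_0(w)$ for some $g\in U(q)^M$.
\end{lemma}

\begin{proof}
Put $Z_m=|m|^{-1/2}Y^{-1/2}w_m$, so that $\sum\mathrm{sign}(m)Z_mZ_m^\dagger=\one$. Let $\Pi_\lambda$ be the spectral projection of $Y$ for $(\lambda,\infty)$, and $r(\lambda)$ its rank. The spectra of $Y_1,\dots,Y_M$ lie in decreasing order, separated from each other and from $0$ by gaps of length at least $1$. Hence
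\begin{equation}\label{cake}
Q_0(w)=\int_0^\infty\Big(\sum_m|m||\Pi_\lambda Z_m|^2-\sum_{j\le r(\lambda)}\lceil j/q\rceil\Big)d\lambda.
\end{equation}
The operator $B=(\Pi_\lambda Z_1,\Pi_\lambda Z_2,\dots)$ satisfies $BB^\dagger\ge\Pi_\lambda$, so $B^\dagger B$ dominates a projection of rank $r(\lambda)$. With $l=\lceil r(\lambda)/q\rceil$, Ky Fan's minimum principle gives
\[
\sum_{m>0}\min\{m,l\}|\Pi_\lambda Z_m|^2\ge\sum_{j\le r(\lambda)}\lceil j/q\rceil.
\]
So the integrand in (\ref{cake}) is nonnegative. Keeping only the gaps, and denoting by $Z_{lm}$ the $l$-th block of $Z_m$, we get
\[
Q_0(w)\ge\sum_{l=1}^M\Big(\sum_{m<0}|m||Z_{lm}|^2+\sum_{m>l}(m-l)|Z_{lm}|^2\Big).
\]
Let $\eta=Q_0(w)^{1/2}\le C$. The frequencies outside $1,\dots,M$ contribute $O(\eta^2)$ to $\|w\|^2$. The $p\times p$ matrix $Z=(Z_1,\dots,Z_M)$ has $|ZZ^\dagger-\one|\le\eta^2$, so it is within $O(\eta)$ of a unitary matrix. Its blocks above the diagonal are $O(\eta)$. In any splitting of a unitary matrix into $2\times2$ blocks with square diagonal blocks, the two off-diagonal blocks have the same norm. Therefore the blocks of $Z$ below the diagonal are also $O(\eta)$. Taking for $g_m$ a unitary polar factor of $Z_{mm}$, we have $|Z-g|=O(\eta)$, which proves the lemma.
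\end{proof}

\subsection{The geodesic}

Define the Hermitian matrices
\[
\beta=E_1-E_2,\qquad
\alpha_m=Y_m^{-1/2}\big(\kappa_m\beta-|\ell_m|E_2+s\one\big)Y_m^{-1/2},\qquad\alpha=\diag(\alpha_m),
\]
and let $Q_1(v)=\tr(\beta y_q(v))-\tr(\alpha y_p(v))$. Since $g_m-\one$ is a normal matrix, substitution in (\ref{area}) gives
\begin{equation}\label{Q1}
Q_1(w^g-w^\one)=f(g)-s|g-\one|^2.
\end{equation}
Let $\eps=N^{-\nu}$, with $\nu$ a sufficiently large integer depending only on $q$, and let $\delta=\eps^4$. Put $\xi_m=\alpha_m\Lambda_m-\Lambda_m\beta$. Let $u$ be the control of Lemma \ref{second} with
\[
a=a_0+\eps\alpha,\qquad b=\eps\beta,\qquad
\text{$m$-th block of }u(0)=\Lambda_m+\eps\big(\tfrac1m-\pi i\big)\xi_m.
\]
We change $a$, $b$, $u(0)$ by at most $\eps^2$, so that $A=2\pi i\diag(b,a)$ and $P=\delta\hat u(0)$ are rational, and we subtract a scalar from $A$ to make it traceless. The pair $(A,P)$ is computed in time polynomial in $M$ and $\log N$. The $m$-th block of $u(t)$ is
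\begin{equation}\label{uexp}
e^{2\pi imt}\Big(\Lambda_m+\eps\big(\tfrac1m+\pi i(2t-1)\big)\xi_m\Big)+O(\eps^2),
\end{equation}
and the form of Lemma \ref{second} is $Q(v)=Q_0(v)+\eps Q_1(v)+O(\eps^2\|v\|^2)$. Let $X(t)$ be the geodesic (\ref{geo}) with these data.

\begin{proposition}\label{no}
If no nonempty subfamily has sum zero, then $X(t)$, $0\le t\le1$, is the unique minimizer from $\one$ to $X(1)$.
\end{proposition}

\begin{proof}
Suppose $X_\delta(u+v')=X_\delta(u)$ and $\|u+v'\|\le\|u\|$. By (\ref{dyson}), $v'_0=O(\delta^2\|v'\|)$ and $y(u+v')-y(u)=O(\delta\|v'\|)$. Put $v=v'-v'_0$, so that $\|v'\|\le2\|v\|$. Lemma \ref{second} gives
\begin{equation}\label{upper}
Q_0(v)+\eps Q_1(v)\le C\eps^2\|v\|^2.
\end{equation}
Since $\|u-w^\one\|=O(\eps)$, we also have $y(w^\one+v)=y(w^\one)+O(\eps\|v\|)$. Define
\[
w=Y^{1/2}\,y_p(w^\one+v)^{-1/2}\,(w^\one+v).
\]
Then $y_p(w)=Y$, $w=w^\one+v+O(\eps\|v\|)$ and $y_q(w)=y_q(w^\one)+O(\eps\|v\|)$. By Lemma \ref{fan}, $w=w^g+\rho$ with $\|\rho\|^2\le CQ_0(w)=CQ_0(\rho)$. With $z=w^g-w^\one$, we obtain
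\[
v=z+\rho+O(\eps\|v\|),\qquad|\mu(g)|\le C(\|\rho\|+\eps\|v\|).
\]
Since $z$ is in the kernel of $Q_0$, it follows that
\[
Q_0(v)\ge c\|\rho\|^2-C\eps^2\|v\|^2.
\]
By (\ref{Q1}) and (\ref{growth}), $Q_1(z)\ge c\|z\|^2-|\mu(g)|^2$. Absorbing the cross terms, we get
\[
Q_1(v)\ge c\|z\|^2-C\|\rho\|^2-C\eps^2\|v\|^2.
\]
For our choice of $\eps$, these two inequalities give $Q_0(v)+\eps Q_1(v)\ge c\eps\|v\|^2$. With (\ref{upper}) this forces $v=0$, hence $v'=0$.
\end{proof}

\begin{proposition}\label{yes}
If a nonempty subfamily has sum zero, then $T(X(1))\le(1-c\eps)|P|$.
\end{proposition}

\begin{proof}
By (\ref{subset}), there is $g$ with $f(g)=0$, $\mu(g)=0$ and $|g-\one|\ge c$. For $1\le m\le M$ let $W_m=u_m-u_0$. By (\ref{uexp}), the $m$-th block of $u_0$ is $\eps\xi_m/m+O(\eps^2)$. The $m$-th block of $W_m$ is $\Lambda_m+O(\eps^2)$, and its other blocks are $O(\eps)$. So $W_m^\dagger W_m=mY_m+O(\eps^2)$.

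Define $u'$ by $u'_m=W_mg_m+u_0$ for $1\le m\le M$, and $u'_m=u_m$ otherwise. By (\ref{area}), $y_p(u')=y_p(u)$ and $y_q(u')=y_q(u)+O(\eps^2)$. Moreover
\[
\|u'\|^2-\|u\|^2=2\sum_m\langle W_m(g_m-\one),u_0\rangle
=\eps\sum_m\tfrac2m\langle\Lambda_m(g_m-\one),\xi_m\rangle+O(\eps^2).
\]
The last sum is $-2Q_1(w^g-w^\one,w^\one)$, where $Q_1(\cdot,\cdot)$ is the bilinear form of $Q_1$. Since $Q_1(w^g)=Q_1(w^\one)$, it equals $Q_1(w^g-w^\one)=-s|g-\one|^2$.

Lemma \ref{correct} now gives $u''$ with $u''_0=u_0$, $y(u'')=y(u)$ and $\|u''\|\le(1-c\eps)\|u\|$. By (\ref{dyson}), $X_\delta(u'')=X(1)+O(\delta^3)$. Corollary \ref{holder} yields
\[
T(X(1))\le(1-c\eps)|P|+C\delta^{3/2}.
\]
The last term is $O(\eps^2|P|)$.
\end{proof}

\begin{theorem}\label{cut}
Fix $q\ge2$ and consider the K-P problems of type {\bf AIII} on $SU(n)$, with $n$ variable. It is coNP-hard to decide, for rational $A\in\cK$ and $P\in\cP$, whether the geodesic (\ref{geo}) is optimal on $[0,1]$. Unless $\mathrm P=\mathrm{NP}$, neither its cut time, nor $T(X)$ for a rational $X\in SU(n)$, can be computed with error $2^{-m}$ in time polynomial in $m$ and in the length of the input.
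\end{theorem}

\begin{proof}
The first statement follows from the two propositions. In the case of Proposition \ref{no}, $t_{\rm cut}\ge1$. In the case of Proposition \ref{yes}, $t_{\rm cut}<1$, and the triangle inequality gives $T(X(1))\ge(2t_{\rm cut}-1)|P|$. Hence $t_{\rm cut}\le1-c\eps/2$. So $O(\log N)$ digits of $t_{\rm cut}$, or of $T(X(1))$, separate the two cases, with an implied constant depending only on $q$. By Corollary \ref{holder}, $X(1)$ can be replaced by a rational approximation.
\end{proof}

\begin{remark}
For every instance, the geodesic is a strict local minimizer in the $L^2$ topology of controls. In fact, if $v'$ is small in the proof of Proposition \ref{no}, then $g$ is close to $\one$, where (\ref{growth}) holds without any assumption on the $\ell_m$. The two cases therefore cannot be distinguished by a test of local optimality.
\end{remark}

\section{The limits of approximation}\label{Apx}

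The gap in Theorem \ref{cut} is exponentially small in the length of the input. When $q$ grows with $n$ we can obtain a constant gap. From now on, constants are absolute again. We use three known facts.

\begin{enumerate}
\item[(F1)] There is $\gamma_0>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves a fraction at least $\gamma_0$ of the edges monochromatic (\cite{FHKS}, based on \cite{Petrank}). We call these graphs {\it good} and {\it bad}, respectively.

\item[(F2)] The product of $SL_3(\mathbb Z)$ with a finite group has Kazhdan's property (T) \cite{BHV}. Thus, for a fixed finite generating set, there is $C$ such that, in every unitary representation, the distance of a vector $\xi$ from the invariant vectors is at most $C\max_g|g\xi-\xi|$, the maximum being over the generators.

\item[(F3)] For positive semidefinite matrices, $|B_1^{1/2}-B_2^{1/2}|^2\le\|B_1-B_2\|_1$ \cite{PS}.
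\end{enumerate}

An {\it isometry} is a matrix with orthonormal columns.

\begin{lemma}\label{core}
There are absolute constants $s\in\mathbb N$ and $\gamma>0$ with the following property. From a $5$-regular graph one can compute in polynomial time an integer $h$ and, to any given number of digits, isometries $B_+,B_-$ with $r=sh$ rows and at most $r$ columns in total, $h$ of them in $B_-$, such that:

(a) if the graph is good, $B_+^\dagger kB_-=0$ for some block diagonal $k\in U(h)^s$;

(b) if the graph is bad, $|B_+^\dagger kB_-|^2\ge\gamma r$ for every $k\in U(h)^s$.
\end{lemma}

\begin{proof}
Call the vertices and the edges of the graph {\it nodes}. Each edge $e=\{i,j\}$ gives three {\it slots} $(e,i),(e,j),(e,e)$, which belong to the nodes $i,j,e$. A vertex has five slots and an edge has one.

Choose a prime $\ell$ of polynomial size, and distinct nontrivial characters $\chi_v$ of $\mathbb F_\ell^\times$, one for each node $v$. The group $SL_3(\mathbb Z)$ acts, through $SL_3(\mathbb F_\ell)$, on the functions on $\mathbb F_\ell^3-\{0\}$. These functions split into $\ell-1$ invariant spaces of dimension $d=\ell^2+\ell+1$, on which the scalars act by the different characters. The space of the trivial character splits further in two. There are exactly $\ell$ orbits of pairs of nonzero vectors, so the commutant has dimension $\ell$. Hence these $\ell$ summands are irreducible and pairwise inequivalent.

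Let $\mathbb C^h=\mathbb C^{\rm slots}\otimes\mathbb C^d$. Let $\Gamma$ be the product of the group of signed permutations of five letters with $SL_3(\mathbb Z)$. On the part of $\mathbb C^h$ which belongs to the node $v$, let $SL_3(\mathbb Z)$ act on $\mathbb C^d$ by the representation of $\chi_v$. Let the signed permutations act on the slots, in the standard way for a vertex and trivially for an edge. By Schur's lemma, the commutant of $\Gamma$ consists of the matrices $Z=\bigoplus_vz_v\one$.

The group $\Gamma$ is generated by a fixed number $t-1$ of involutions, because an elementary matrix is inverted by conjugation with a diagonal involution of $SL_3(\mathbb Z)$. For $i<t$, let $S_i,S_i'$ be isometries onto the two eigenspaces of the $i$-th involution in $\mathbb C^h$. Let $S_t=S'_t$ be the natural isometry onto the vectors which take equal values at the three slots of each edge. Consider the equations
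\begin{equation}\label{eqs}
S_i^\dagger VS'_i=0,\qquad i=1,\dots,t,\qquad V\in U(h).
\end{equation}
The matrix $S_t^\dagger ZS_t$ has the blocks $\frac13(z_i+z_j+z_e)\one_d$. If the graph is good, color it with cube roots of unity $z_i$ and put $z_e=-z_i-z_j$. Then $V=Z$ solves (\ref{eqs}).

Conversely, suppose $\sum_i|S_i^\dagger VS_i'|^2\le\eta h$. The two off-diagonal blocks of a unitary matrix have the same norm, so the commutators of $V$ with the generators have squared norm at most $8\eta h$. By (F2), applied to the action of $\Gamma$ on matrices by conjugation, $|V-Z|^2\le C\eta h$ for some $Z$ in the commutant. Replacing $Z$ by its unitary polar factor, we may assume $|z_v|=1$. The last equation then shows that the average over the edges of $|z_i+z_j+z_e|^2$ is at most $C\eta$.

Color the vertices according to a random partition of the unit circle into three equal arcs. If $z_i$ and $z_j$ form an angle $\phi\ge2\pi/3$, the edge is almost surely properly colored. Otherwise it is monochromatic with probability
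\[
1-\frac{3\phi}{2\pi}\le2\cos\frac\phi2-1\le|z_i+z_j+z_e|.
\]
So some coloring has a fraction at most $C\sqrt\eta$ of monochromatic edges. For a bad graph, therefore, $\eta\ge c$.

It remains to turn (\ref{eqs}) into one equation. Let $s=t+2$. Let $\mathcal L\subseteq(\mathbb C^h)^s$ consist of the vectors $(\phi,\psi,\zeta_1,\dots,\zeta_t)$ such that each $\zeta_i$ begins with the coordinates of $S_i^\dagger\phi$, followed by those of $S_i'^\dagger\psi$. This makes sense because $S_i$ and $S_i'$ have at most $h$ columns in total, and $\dim\mathcal L\ge2h$. Let $B_+$ be an isometry onto $\mathcal L^\perp$, and let $B_-$ be $s^{-1/2}$ times a column of $s$ identity matrices.

For $k=\diag(V,V',V_1,\dots,V_t)$, the equation $B_+^\dagger kB_-=0$ says that each $V_i$ begins with the rows of $S_i^\dagger V$ and of $S_i'^\dagger V'$. If $V$ solves (\ref{eqs}) and $V'=\one$, these rows are orthonormal and can be completed. This proves (a). For a general $k$, these rows agree with the first rows of $V_i$ up to an error $C|B_+^\dagger kB_-|$. So $|S_i^\dagger VV'^\dagger S_i'|\le C|B_+^\dagger kB_-|$, which proves (b).
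\end{proof}

\begin{theorem}\label{apx}
There is an absolute constant $c_0>0$ with the following property. Fix a rational $\lambda\in(0,\frac12]$ and consider the K-P problems of type {\bf AIII} on $SU(n)$ with $q=\lfloor\lambda n\rfloor$. It is NP-hard to approximate $T(X)$, for rational $X\in SU(n)$, within the factor $1+c_0$.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{core} and $n=\lceil4r/\lambda\rceil$, so that $q\ge r$ and $p\ge2r$. Let $D=\diag(\one_h,2\cdot\one_h,\dots,s\one_h)$. Let $I_\pm$ be isometries with $q$ rows, with as many columns as $B_\pm$, and with $I_+^\dagger I_-=0$. Divide the rows of $p\times q$ matrices into three blocks, of sizes $r,r,p-2r$, and label the first two by $+$ and $-$.

Let $\eps>0$ be a small absolute constant, to be fixed below. Let $x$ be the $p\times q$ matrix with blocks $x_\pm=-\eps D^{-1/2}B_\pm I_\pm^\dagger$ and third block zero. Let $y^*\in\cK$ correspond to $y_p=\diag(D,-D,0)$ and $y_q=0$. The target $X$ is a rational matrix within $\delta^3$ of $\exp(\delta\hat x+\delta^2y^*)$, where $\delta$ is a sufficiently high fixed power of $\eps/n$. Put
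\[
E_*=2\tr D-2\eps(|I_+|^2+|I_-|^2).
\]
For $r\times q$ matrices $\Omega_\pm$ with orthonormal rows, we have
\begin{equation}\label{linear}
2\tr D+2\sum_\pm\langle D^{1/2}\Omega_\pm,x_\pm\rangle=E_*+\eps\sum_\pm|\Omega_\pm^\dagger B_\pm-I_\pm|^2.
\end{equation}

{\it Good graphs.} Let $B_+^\dagger kB_-=0$. Choose $\Omega_+$ with $\Omega_+^\dagger B_+=I_+$ and $\Omega_+^\dagger kB_-=I_-$, and put $\Omega_-=k^\dagger\Omega_+$. Let $u_0=x$. Let $u_{\pm1}-x$ have the single nonzero block $D^{1/2}\Omega_\pm$, in position $\pm$, and let the other Fourier coefficients vanish. Since $k$ commutes with $D$, $y(u)=y^*$. By (\ref{linear}), $\|u\|^2=E_*+3|x|^2$. Then (\ref{dyson}) and Corollary \ref{holder} give
\begin{equation}\label{good}
T(X)^2/2\delta^2\le E_*+C\eps^2r.
\end{equation}

{\it Bad graphs.} We show that, for small $\eps$,
\begin{equation}\label{bad}
T(X)^2/2\delta^2\ge E_*+c\eps r.
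\end{equation}
Let $\delta\hat u$ be an optimal control. Since $2\tr D\ge E_*+2\eps h$, we may assume $\|u\|^2\le2\tr D\le Cr$. By (\ref{dyson}) and the choice of $\delta$, we have $|u_0-x|\le\eps^2$ and $\|y(u)-y^*\|_1\le\eps^2$.

Let $W_\pm$ be the block $\pm$ of $u_{\pm1}$. Write $u=u_0+w+\rho$, where $w$ consists of these two blocks of Fourier coefficients. With $a_0=\diag(\one,-\one,0)$, formula (\ref{area}) gives
\[
\|u\|^2-\tr(a_0y_p(u))=|u_0|^2+\sum_{m\ne0}\Big(\big\langle u_m,(\one-\tfrac{a_0}m)u_m\big\rangle+\tfrac2m\langle u_m,a_0u_0\rangle\Big).
\]
The matrices $\one-a_0/m$ vanish on the blocks of $w$ and are at least $\frac12$ on all the others. Since $|u_0|^2\le C\eps^2r$, we obtain
\begin{equation}\label{energy}
\|u\|^2\ge2\tr D+2\sum_\pm\langle W_\pm,x_\pm\rangle+\tfrac14\|\rho\|^2-C\eps^2r.
\end{equation}
In particular $\|\rho\|^2\le C\eps r$.

Let $o(1)$ denote quantities which tend to zero with $\eps$, uniformly in the graph, and write $Z\approx Z'$ if $|Z-Z'|^2=o(1)r$. By the trace norm bound following (\ref{double}), $\|y(w)-y^*\|_1=o(1)r$. That is,
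\[
\|W_\pm W_\pm^\dagger-D\|_1=o(1)r,\qquad\|W_+^\dagger W_+-W_-^\dagger W_-\|_1=o(1)r.
\]
By (F3) and the polar decomposition, $W_\pm\approx D^{1/2}\Omega_\pm$, where $\Omega_\pm$ has orthonormal rows. Then $\Omega_+^\dagger D\Omega_+-\Omega_-^\dagger D\Omega_-$ has trace norm $o(1)r$ and bounded operator norm, so it is $\approx0$. For $k_0=\Omega_+\Omega_-^\dagger$, this gives
\[
Dk_0\approx k_0D,\qquad k_0^\dagger Dk_0\approx D.
\]
The first relation shows that $k_0$ is close to its block diagonal part, and the second that this part is close to a unitary matrix. So $k_0\approx k$ for some $k\in U(h)^s$. By Lemma \ref{core}(b),
\[
(\sqrt\gamma-o(1))\sqrt r\le|(\Omega_+^\dagger B_+)^\dagger(\Omega_-^\dagger B_-)|\le\sum_\pm|\Omega_\pm^\dagger B_\pm-I_\pm|.
\]
With (\ref{linear}) and (\ref{energy}), this yields $\|u\|^2\ge E_*+\eps(\gamma/2-o(1))r$, and (\ref{bad}) follows.

Since $E_*\asymp r$, we can fix $\eps$ so that the ratio of the bounds (\ref{bad}) and (\ref{good}) is at least an absolute constant greater than $1$. The theorem follows from (F1).
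\end{proof}

\section{Example: The center and the diameter of $SU(n)$}\label{Ex}

For the type {\bf AIII}, the minimal isotropy group of the conjugation action of $K$ is the center of $SU(n)$ \cite{DS}. It is generated by $\omega\one$, with $\omega=e^{2\pi i/n}$. All the angles of this matrix equal $2\pi/n$, so $\Sigma_q(\omega\one)\asymp n/q$ and
\[
\Psi(\omega\one)=\sum_{j=1}^n\min\Big\{1,\frac{2\pi(n-j+1)}{nj}\Big\}\asymp\log n.
\]
Theorem \ref{formula} gives
\[
T(\omega\one)^2\asymp\frac nq+\log n.
\]
For $q=n/2$, compare this with $k=\diag(\omega\one_q,\bar\omega\one_q)$, whose angles have the same moduli. Applying Lemma \ref{star} to $q$ disjoint pairs of coordinates, we get $T(k)\le2\pi$, whereas $T(\omega\one)\asymp\sqrt{\log n}$. So the term $\Psi$ cannot be omitted, and no formula in the moduli of the angles alone holds with absolute constants.

Finally, for every target, $|P|^2$ and $\Psi(k)$ are at most $Cn$, and $\Sigma_q(k)\le Cn^2/q$. The last order is attained by any $k\in K$ with at least $n/2$ eigenvalues equal to $-1$. The least time in which the system (\ref{sys}) can reach every element of $SU(n)$ is therefore
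\[
\max_{X\in SU(n)}T(X)\asymp\frac n{\sqrt q},
\]
uniformly in $1\le q\le n/2$.

\end{document}
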